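\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ktr}{K_{\mathrm{train}}}
\newcommand{\tKtr}{\tilde K_{\mathrm{train}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A short proof that the neural tangent kernel of quantum neural networks can be estimated classically}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and self-contained proof of the results of Melchor Hernandez, Pastorello and De Palma [Quantum 10, 2118 (2026)] on quantum neural networks built from Clifford gates and Pauli rotations: both the Neural Tangent Kernel (NTK) and the mean of the Gaussian process describing the trained wide network can be estimated classically by sampling Clifford circuits. The proof needs only the rule for conjugating a Pauli operator, Hoeffding's inequality for scalars, and a one-line identity for the prediction error. For the trained mean we recover the original theorem with its constants, and in fact need fewer samples. For a single entry of the NTK, the published sample size is quadratic in the number of Pauli terms of the observable. We show by an example that it has to be quartic, and we prove the corrected statement.
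\end{abstract}

\tableofcontents

\section{Introduction}

Quantum machine learning studies models whose predictions are read off a quantum computer. In a quantum neural network, the prediction $f_\theta(x)$ is the expectation value of an observable at the end of a circuit that depends on an input $x$ and on trainable angles $\theta$. A basic question is whether a classical computer can reproduce these predictions after training.

For wide networks, this becomes a question about a kernel. Refs.~\cite{GD,MGPD} prove that, under suitable hypotheses on the architecture, the trained model approaches a Gaussian process as the width grows. The mean $\mu_\infty$ of this process at infinite training time is obtained by interpolating the training labels with the Neural Tangent Kernel (NTK) \cite{JGH}
\begin{equation}
K(x,x')=\E_\theta\,\nabla_\theta f_\theta(x)^T\nabla_\theta f_\theta(x')\,.
\end{equation}

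Ref.~\cite{MPD} shows that $K$ and $\mu_\infty$ can be estimated classically when the circuit alternates Clifford gates and Pauli rotations. Its algorithm draws each angle among the multiples of $\pi/2$, so that only Clifford circuits have to be simulated. The analysis in Ref.~\cite{MPD} proves unbiasedness by diagonalizing a fourfold tensor product, and counts operations in the binary symplectic description of the Clifford group. It then controls the error on $\mu_\infty$ through two applications of the matrix Bernstein inequality, a differential inequality for the norm of the inverse along a segment of matrices, and a case distinction that leads to a quadratic equation. We know of no other proof of these results.

\subsection{Our contribution}

We analyze the same algorithms without any of these tools. Every step is proved below, including the one concentration inequality that we use. Consider a network with $n$ qubits and $L$ parameters, whose observable is a combination of $m$ Pauli operators with coefficients in $[-1,1]$.

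\begin{thm}[Informal statement of Theorem~\ref{thm:K}]\label{inf:K}
An entry of the NTK can be estimated within $\epsilon$, with failure probability at most $\delta$, from $N=\lceil 2L^2m^4\epsilon^{-2}\log(2/\delta)\rceil$ samples and with $O(NL^2mn^2)$ classical operations.
\end{thm}

Here we depart from \cite[Theorem 3]{MPD}, which states the sample size $\frac83L^2m^2\epsilon^{-2}\log(2/\delta)$. That statement is false as printed, as Proposition~\ref{prop:ex} shows. The argument given for it leads to $\frac83L^2m^4\epsilon^{-2}\log(2/\delta)$, but a fourth power turns into a square between Eqs.~(4.17) and (4.18) of Ref.~\cite{MPD}. Theorem~\ref{inf:K} is the corrected statement, with a smaller constant.

The theorem on the trained mean is not affected by this slip, and we prove a stronger form of it. Let $d$ be the number of training examples, $Y$ the vector of their labels, and $\lambda>0$ the smallest eigenvalue of the NTK on the training inputs.

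\begin{thm}[Informal statement of Theorem~\ref{thm:mu}]\label{inf:mu}
The function $\mu_\infty$ can be estimated within $\epsilon$ simultaneously at all points of a set $\T$ of inputs, with failure probability at most $\delta$, from
\begin{equation}
N=\left\lceil\frac{18L^2m^4d^2}{\lambda^2}\,\max\left\{1,\frac{Lm^2\norm{Y}^2}{\lambda\,\epsilon^2}\right\}\log\frac{4|\T|d^2}{\delta}\right\rceil
\end{equation}
samples and with $O(NLd\,(Lmn^2+d))$ classical operations per point.
\end{thm}

The idea is to write $\mu_\infty(x)=w^TY$, where the weights $w$ solve a linear system whose coefficients are entries of the NTK. When these entries are replaced by their estimates, $w$ leaves a small residual, and the error on $\mu_\infty(x)$ is exactly an inner product with this residual. There is then no need to compare two inverse matrices, and it is enough to control the kernel one entry at a time.

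\begin{rem}
Theorem~\ref{inf:mu} implies both parts of \cite[Theorem 4]{MPD} as printed (Corollary~\ref{cor:orig}). Up to logarithms, the explicit power of $d$ in the running time drops from $d^6$ to $d^4$. This confirms the expectation in \cite[Remark 2]{MPD} that the original exponents could be lowered.
\end{rem}

The algorithms are those of Ref.~\cite{MPD}, and the ingredients of our proof have precedents. Second moments of randomly initialized circuits were reduced to averages over Clifford circuits in Refs.~\cite{Hey,LWZ}, in the study of trainability. The sinusoidal dependence on each angle and the parameter-shift rule are standard \cite{MNKF,NFT}, and so is the simulation of Clifford circuits by propagating Pauli operators \cite{Got,AG}. Entrywise use of Hoeffding's inequality is familiar from random features \cite{RR}, and Ref.~\cite{MPD} mentions this inequality as a possible tool. The argument closest to our treatment of $\mu_\infty$ is \cite[Proposition 9]{SS}, which extends Ref.~\cite{CMT} and bounds the effect of kernel errors on ridge regression. That bound diverges when the ridge parameter vanishes, which is the case needed here, but our identity \eqref{eq:identity} is a ridgeless rearrangement of the decomposition behind it. Our bound \eqref{eq:w} on the weights is the nonnegativity of the squared power function of kernel interpolation, see e.g.\ Ref.~\cite{Sch}. What we add is that these elementary facts suffice for the full result of Ref.~\cite{MPD} and improve on it, together with the correction in Proposition~\ref{prop:ex}.

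\subsection{Outline}

Section~\ref{sec:prel} fixes the setting. Section~\ref{sec:res} recalls the algorithms and states the results, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} concludes, and Appendix~\ref{app:H} contains Hoeffding's inequality with its proof.

\section{Preliminaries}\label{sec:prel}

The setting is that of Ref.~\cite{MPD}. We write $\norm{\cdot}$ for the Euclidean norm of a vector and for the operator norm of a matrix.

\subsection{Training data}

Inputs belong to a finite set $\X$. The training inputs are $x^{(1)},\dots,x^{(d)}\in\X$, and their labels form the vector $Y\in\mathbb{R}^d$.

\subsection{Pauli and Clifford operators}

The Pauli group $\mathbf P_n$ consists of the $n$-fold tensor products of the matrices $I,\sigma_1,\sigma_2,\sigma_3$, multiplied by a phase in $\{\pm1,\pm i\}$. Two of its elements either commute or anticommute. We store an element as a phase and a string of $n$ letters, so a product or a commutation test costs $O(n)$ operations. Every element is a phase times a product of at most $2n$ \emph{generators}, by which we mean the operators $\sigma_1$ and $\sigma_3$ on the individual qubits.

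A unitary $U$ is Clifford if conjugation by $U$ preserves $\mathbf P_n$. It is given to the algorithms as the list of the $2n$ operators $U^\dagger gU$, where $g$ runs over the generators.\footnote{The list of the operators $UgU^\dagger$ serves equally well, since we only need to compute $U^\dagger QU$ for $Q\in\mathbf P_n$ in $O(n^2)$ operations. Indeed, $U^\dagger QU$ commutes with $g$ exactly when $Q$ commutes with $UgU^\dagger$, so $2n$ commutation tests give its string of letters $S$. Comparing $USU^\dagger$ with $Q$ then gives its phase.} An arithmetic operation on real numbers counts as one elementary operation.

\subsection{Assumptions on the architecture}

The circuit and the observable are
\begin{equation}\label{eq:circuit}
U_{x,\theta}=U_x^{(L)}e^{-i\theta_LP_L/2}\cdots U_x^{(1)}e^{-i\theta_1P_1/2}\,U_x^{(0)}\,,\qquad O=\sum_{j=1}^mc_j\,Q_j\,.
\end{equation}
The $U_x^{(\ell)}$ are Clifford unitaries with any dependence on $x$, the $P_\ell$ and the $Q_j$ are self-adjoint elements of $\mathbf P_n$, and $c_j\in[-1,1]$. The model function
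\begin{equation}
f_\theta(x)=\langle0^n|U_{x,\theta}^\dagger\,O\,U_{x,\theta}|0^n\rangle
\end{equation}
is $2\pi$-periodic in each angle and satisfies $|f_\theta(x)|\le m$. Throughout, we set
\begin{equation}
B=Lm^2\,.
\end{equation}

\subsection{The neural tangent kernel}

The empirical and the analytic NTK are
\begin{equation}
\hat K_\theta(x,x')=\nabla_\theta f_\theta(x)^T\nabla_\theta f_\theta(x')\,,\qquad K(x,x')=\E_\theta\,\hat K_\theta(x,x')\,,
\end{equation}
where $\E_\theta$ is the uniform average over $[0,2\pi)^L$. Let $\Ktr$ be the $d\times d$ matrix with entries $K(x^{(i)},x^{(j)})$, and let $k_x\in\mathbb{R}^d$ be the vector with entries $K(x,x^{(i)})$. As an average of Gram matrices, $\Ktr$ is positive semidefinite. In all statements about the trained mean we assume, as in Ref.~\cite{MPD}, that it is invertible. Its smallest eigenvalue is then $\lambda=\norm{\Ktr^{-1}}^{-1}>0$, and the trained mean is
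\begin{equation}\label{eq:mu}
\mu_\infty(x)=k_x^T\Ktr^{-1}Y\,.
\end{equation}
We take \eqref{eq:mu} as a definition. Refs.~\cite{GD,MGPD} supply its interpretation and play no role in the proofs.

\section{Our Results}\label{sec:res}

\subsection{The classical algorithms}

Let $G=\{0,\frac\pi2,\pi,\frac{3\pi}2\}$, with angles understood modulo $2\pi$, and let $e_1,\dots,e_L$ be the standard basis of $\mathbb{R}^L$. The next lemma contains all that we use about the circuit.

\begin{lem}\label{lem:circuit}
For all $x,x'\in\X$ the following hold.
\begin{enumerate}
\item[(a)] For all $\theta$ and $\ell$,
\begin{equation}\label{eq:shift}
\partial_{\theta_\ell}f_\theta(x)=\tfrac12\left(f_{\theta+\frac\pi2e_\ell}(x)-f_{\theta-\frac\pi2e_\ell}(x)\right).
\end{equation}
In particular, $|\hat K_\theta(x,x')|\le B$.
\item[(b)] The uniform average of $\hat K_\theta(x,x')$ over $\theta\in G^L$ equals $K(x,x')$.
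\item[(c)] For $\theta\in G^L$, computing $\nabla_\theta f_\theta(x)$ through \eqref{eq:shift} takes $O(L^2mn^2)$ operations.
\end{enumerate}
\end{lem}

\begin{algorithm}[Estimation of $K(x,x')$ \cite{MPD}]\label{alg:K}
Draw $\theta^{(1)},\dots,\theta^{(N)}$ independently and uniformly from $G^L$. Evaluate the gradients at these points by \eqref{eq:shift}, and output
\begin{equation}
\tilde K(x,x')=\frac1N\sum_{r=1}^N\hat K_{\theta^{(r)}}(x,x')\,.
\end{equation}
\end{algorithm}

\begin{algorithm}[Estimation of $\mu_\infty(x)$ \cite{MPD}]\label{alg:mu}
Run Algorithm~\ref{alg:K} on all entries of $\Ktr$ and $k_x$, always with the same $N$ samples, to obtain $\tKtr$ and $\tilde k_x$. Output
\begin{equation}
\tilde\mu_\infty(x)=\tilde k_x^T\tKtr^{-1}Y\,.
\end{equation}
A singular $\tKtr$ counts as a failure. When several inputs $x$ are treated, they share the samples.
\end{algorithm}

\subsection{Sample complexity}

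Let $\epsilon>0$ and $0<\delta<1$; for $\delta\ge1$ there is nothing to prove. The hypothesis $\E_\theta f_\theta(x)=0$ made in Ref.~\cite{MPD} will not be needed.

\begin{thm}[Formal statement of Theorem~\ref{inf:K}]\label{thm:K}
Let $x,x'\in\X$ and
\begin{equation}\label{eq:NK}
N\ge\frac{2B^2}{\epsilon^2}\log\frac2\delta\,.
\end{equation}
Then $|\tilde K(x,x')-K(x,x')|<\epsilon$ with probability at least $1-\delta$. Algorithm~\ref{alg:K} takes $O(NL^2mn^2)$ operations.
\end{thm}

\begin{thm}[Formal statement of Theorem~\ref{inf:mu}]\label{thm:mu}
Let $\T\subseteq\X$ be nonempty, and let
\begin{equation}\label{eq:Nmu}
N\ge18\left(\frac{Bd}{\lambda}\right)^2\gamma^2\log\frac{4|\T|d^2}{\delta}\,,\qquad\text{where}\quad\gamma=\max\left\{1,\ \frac{\norm Y}{\epsilon}\sqrt{\frac B\lambda}\right\}.
\end{equation}
Then, with probability at least $1-\delta$, the matrix $\tKtr$ is invertible and
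\begin{equation}\label{eq:goal}
|\tilde\mu_\infty(x)-\mu_\infty(x)|<\epsilon\qquad\text{for all }x\in\T\,.
\end{equation}
For each $x$, Algorithm~\ref{alg:mu} takes $O(NLd\,(Lmn^2+d))$ operations.
\end{thm}

The choices $\T=\{x\}$ and $\T=\X$ in the following corollary are parts (a) and (b) of \cite[Theorem 4]{MPD}.

\begin{cor}\label{cor:orig}
Let $0<\epsilon<\frac L2\sqrt d\,m^2\norm Y\norm{\Ktr^{-1}}$, let $R=2L\sqrt d\,m^2\norm{\Ktr^{-1}Y}$, and let
\begin{equation}\label{eq:Norig}
N\ge\frac{24R^2+4R\epsilon}{3\epsilon^2}\log\frac{2|\T|(1+d)}{\delta}+\frac{2(1+\sqrt2)^4L^4d^3m^8\norm{\Ktr^{-1}}^4\norm Y^2}{3\epsilon^2}\log\frac{4|\T|d}{\delta}\,.
\end{equation}
Then \eqref{eq:goal} holds with probability at least $1-\delta$, and for each $x$ Algorithm~\ref{alg:mu} takes $O(NL^2d\,(mn^2+d^2))$ operations.
\end{cor}

Finally, the factor $B^2=L^2m^4$ in \eqref{eq:NK} cannot be replaced by a constant times $L^2m^2$. This fact is not used in the other proofs.

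\begin{prop}\label{prop:ex}
For all $L$ and $m$ there is a network of the form \eqref{eq:circuit}, with $\E_\theta f_\theta(x)=0$, such that for all $N$, $\epsilon$, $x$ and $x'$
\begin{equation}\label{eq:anti}
\Prob\left\{|\tilde K(x,x')-K(x,x')|<\epsilon\right\}\le\frac{2\epsilon\sqrt N}{Lm^2}+\frac1{\sqrt N}\,.
\end{equation}
\end{prop}

\begin{rem}
Fix $L$, $\epsilon$ and $\delta$, and take $N=\lceil\frac83L^2m^2\epsilon^{-2}\log(2/\delta)\rceil$ as in \cite[Theorem 3]{MPD}. By \eqref{eq:anti}, Algorithm~\ref{alg:K} succeeds with probability $O(1/m)$, which is below $1-\delta$ for large $m$. More generally, if $N\ge16$ and the success probability is at least $1/2$, then \eqref{eq:anti} forces $N\ge L^2m^4/(64\epsilon^2)$. Thus \eqref{eq:NK} has the right dependence on $L$, $m$ and $\epsilon$ for this algorithm. We make no claim about other estimators.
\end{rem}

\section{Proofs}\label{sec:proofs}

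\subsection{Preliminary results}

\begin{proof}[Proof of Lemma~\ref{lem:circuit}]
Let $P,Q\in\mathbf P_n$ with $P$ self-adjoint, so that $P^2=I$. Moving $Q$ to the right gives
\begin{equation}\label{eq:conj}
e^{i\varphi P/2}\,Q\,e^{-i\varphi P/2}=
\begin{cases}
Q&\text{if }PQ=QP\,,\\
e^{i\varphi P}Q=\cos\varphi\;Q+i\sin\varphi\;PQ&\text{if }PQ=-QP\,.
\end{cases}
\end{equation}
Since $\mathbf P_n$ spans all operators, $f_\theta(x)$ is, as a function of any single angle, a linear combination of $1$, $\cos$ and $\sin$.

(a) Each of these three functions satisfies \eqref{eq:shift}. Hence $|\partial_{\theta_\ell}f_\theta(x)|\le m$, and $|\hat K_\theta(x,x')|\le Lm^2$.

(b) By \eqref{eq:shift}, $\hat K_\theta(x,x')$ is a linear combination of products of two shifted model functions. As a function of any single angle $\varphi$, it is therefore a linear combination of the $e^{i\nu\varphi}$ with $\nu\in\{0,\pm1,\pm2\}$. For $\nu\ne0$ these functions have mean zero both on $[0,2\pi)$ and on $G$. So we may replace $[0,2\pi)$ by $G$, one angle at a time, without changing the average.

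(c) For $\varphi\in G$, one of $\cos\varphi$ and $\sin\varphi$ is $0$ and the other is $\pm1$. Then \eqref{eq:conj} is an element of $\mathbf P_n$, and it is found in $O(n)$ operations. For a Clifford gate $U$ of the circuit, $U^\dagger QU$ is a phase times a product of at most $2n$ listed operators, and it is found in $O(n^2)$ operations. Thus, for $\theta\in G^L$, conjugating by one gate at a time gives $U_{x,\theta}^\dagger Q_jU_{x,\theta}\in\mathbf P_n$ in $O(Ln^2)$ operations. The expectation of this operator in $|0^n\rangle$ is its phase if all its letters are $I$ or $\sigma_3$, and is zero otherwise. Summing over $j$ gives $f_\theta(x)$ in $O(Lmn^2)$ operations. The gradient needs $2L$ such values, all at points of $G^L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:K}}

By Lemma~\ref{lem:circuit}(a) and (b), $\tilde K(x,x')$ is the average of $N$ iid random variables with values in $[-B,B]$ and mean $K(x,x')$. Hoeffding's inequality (Theorem~\ref{thm:H}) gives, for every $t>0$,
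\begin{equation}\label{eq:tail}
\Prob\left\{|\tilde K(x,x')-K(x,x')|\ge t\right\}\le2\,e^{-Nt^2/(2B^2)}\,.
\end{equation}
For $t=\epsilon$ this is at most $\delta$. The algorithm computes $2N$ gradients and $N$ inner products, so Lemma~\ref{lem:circuit}(c) gives the number of operations.\qed

\subsection{Proof of Theorem~\ref{thm:mu}}

\subsubsection{The number of samples}

Set $t=\lambda/(3d\gamma)$. The matrix $\Ktr$ and the vectors $k_x$ with $x\in\T$ have $d^2+|\T|d\le2|\T|d^2$ entries in total. By \eqref{eq:tail} and \eqref{eq:Nmu}, all of them are estimated with error less than $t$, except with probability at most $4|\T|d^2e^{-Nt^2/(2B^2)}\le\delta$. Suppose that they are, and fix $x\in\T$. Since the Frobenius norm dominates the operator norm,
\begin{equation}\label{eq:event}
\norm{\tilde k_x-k_x}<\sqrt d\,t\,,\qquad\norm{\tKtr-\Ktr}<d\,t\le\lambda/3\,.
\end{equation}
In particular, the symmetric matrix $\tKtr$ has all its eigenvalues above $2\lambda/3$. It is therefore invertible, with $\norm{\tKtr^{-1}}\le3/(2\lambda)$.

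Let $w=\Ktr^{-1}k_x$, so that $\mu_\infty(x)=w^TY$. Then
\begin{equation}\label{eq:identity}
\tilde\mu_\infty(x)-\mu_\infty(x)=\bigl(\tilde k_x-\tKtr w\bigr)^T\,\tKtr^{-1}Y\,.
\end{equation}
The weights satisfy $\norm w\le\sqrt{B/\lambda}$, because expanding the square and using $k_x=\Ktr w$ gives
\begin{equation}\label{eq:w}
0\le\E_\theta\Bigl\lVert\nabla_\theta f_\theta(x)-\sum_{i=1}^dw_i\nabla_\theta f_\theta(x^{(i)})\Bigr\rVert^2=K(x,x)-w^T\Ktr w\le B-\lambda\norm w^2\,.
\end{equation}
Moreover $\lambda\le K(x^{(1)},x^{(1)})\le B$. Hence, by \eqref{eq:event}, the first factor in \eqref{eq:identity} obeys
\begin{equation}
\norm{\tilde k_x-\tKtr w}=\norm{(\tilde k_x-k_x)-(\tKtr-\Ktr)w}<\sqrt d\,t+d\,t\sqrt{\frac B\lambda}\le2\,d\,t\sqrt{\frac B\lambda}\,.
\end{equation}
By the definition of $\gamma$, the second factor obeys
\begin{equation}
\norm{\tKtr^{-1}Y}\le\frac{3\norm Y}{2\lambda}\le\frac{3\gamma\epsilon}{2\lambda}\sqrt{\frac\lambda B}\,.
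\end{equation}
The Cauchy--Schwarz inequality now gives $|\tilde\mu_\infty(x)-\mu_\infty(x)|<3dt\gamma\epsilon/\lambda=\epsilon$.

\subsubsection{The number of elementary operations}

Each sample requires $d+1$ gradients and $d(d+1)$ inner products in $\mathbb{R}^L$. By Lemma~\ref{lem:circuit}(c), these cost $O(dL^2mn^2+d^2L)$ operations. Gaussian elimination on $\tKtr$ is done once and costs $O(d^3)$, which is absorbed because \eqref{eq:Nmu} and $\lambda\le B$ imply $N\ge d$.\qed

\subsection{Proof of Corollary~\ref{cor:orig}}

We check that the second term of \eqref{eq:Norig} alone exceeds the bound in \eqref{eq:Nmu}. Set $\Gamma=dB^2\norm Y^2/(\lambda\epsilon)^2$. That term equals
\begin{equation}
\frac23(1+\sqrt2)^4\left(\frac{Bd}\lambda\right)^2\Gamma\,\log\frac{4|\T|d}\delta\,,\qquad\text{and}\quad\frac23(1+\sqrt2)^4>18\,.
\end{equation}
The restriction on $\epsilon$ says that $\Gamma>4$. Together with $\lambda\le B$ and $\delta<1$, this gives
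\begin{equation}
\gamma^2\le\max\left\{1,\frac\Gamma d\right\}\le\frac{\Gamma}{\min\{d,2\}}\,,\qquad\log\frac{4|\T|d^2}\delta\le\min\{d,2\}\,\log\frac{4|\T|d}\delta\,.
\end{equation}
Multiplying these two inequalities shows that \eqref{eq:Nmu} holds, so Theorem~\ref{thm:mu} applies. For the running time, note that $Ld\,(Lmn^2+d)\le L^2d\,(mn^2+d^2)$.\qed

\subsection{Proof of Proposition~\ref{prop:ex}}

Take $n=m$, all $U_x^{(\ell)}=I$, all $P_\ell=\sigma_1^{\otimes m}$ and all $c_j=1$, and let $Q_j$ be $\sigma_3$ on the $j$-th qubit. With $\varphi=\theta_1+\dots+\theta_L$, Eq.~\eqref{eq:conj} gives $f_\theta(x)=m\cos\varphi$. Hence
\begin{equation}
\E_\theta f_\theta(x)=0\,,\qquad\hat K_\theta(x,x')=B\sin^2\varphi\,,\qquad K(x,x')=B/2\,.
\end{equation}
If $\theta$ is uniform on $G^L$, then $\varphi$ is uniform on $G$, and $\sin^2\varphi$ is $0$ or $1$ with equal probability. So $\tilde K(x,x')=BH/N$, where $H$ counts the heads in $N$ tosses of a fair coin. The event in \eqref{eq:anti} is $|H-N/2|<\epsilon N/B$. It allows at most $2\epsilon N/B+1$ values of $H$, and each value has probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le1/\sqrt N$.\qed

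\section{Conclusions}\label{sec:concl}

We have derived the guarantees for the algorithms of Ref.~\cite{MPD} from three elementary facts. The conjugation rule \eqref{eq:conj} makes the estimator of the NTK bounded, unbiased and cheap to evaluate. Hoeffding's inequality controls each of its entries. The identity \eqref{eq:identity} carries this control over to the trained mean. The dependence on $m$ for a single entry has to be corrected, but it stays polynomial, so the consequences for wide networks drawn in Ref.~\cite{MPD} are unaffected.

Proposition~\ref{prop:ex} settles how the sample size of Algorithm~\ref{alg:K} depends on $L$, $m$ and $\epsilon$. We have no matching lower bound for Algorithm~\ref{alg:mu}, and we leave open its optimal dependence on $d$ and $\lambda$.

\appendix

\section{Hoeffding's inequality}\label{app:H}

We include the standard proof for completeness.

\begin{thm}[Hoeffding \cite{Hoe}]\label{thm:H}
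Let $Z_1,\dots,Z_N$ be independent copies of a random variable $Z$ with values in $[-B,B]$. For every $t>0$,
\begin{equation}
\Prob\left\{\Bigl|\frac1N\sum_{r=1}^NZ_r-\E Z\Bigr|\ge t\right\}\le2\,e^{-Nt^2/(2B^2)}\,.
\end{equation}
\end{thm}

\begin{proof}
The function $\psi(s)=\log\E\,e^{s(Z-\E Z)}$ satisfies $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $Z$ under the law reweighted in proportion to $e^{sZ}$, which is at most $B^2$. Hence $\psi(s)\le s^2B^2/2$. For $s>0$, Markov's inequality bounds the upper tail by $e^{N(\psi(s)-st)}$, and $s=t/B^2$ makes this at most $e^{-Nt^2/(2B^2)}$. The same argument for $-Z$ bounds the lower tail.
\end{proof}

\end{document}
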